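# Exact Budget Thresholds for Conditional Proportional Sharing in PoS Governance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beccuti and Schneider study $2n+1$ delegated representatives who acquire information at linear cost. Their conditional rule pays the weighted winning coalition only if it also holds a majority of seats. They obtain perfect accuracy at a reward-cost ratio $R$ of about $n$, and show that for fixed $R$ the gain over the prior vanishes along symmetric equilibria. We determine what the same rule needs in large committees when the deterministic effort choices may differ. Under a neutral prior, equilibria in which every representative has positive weight and strictly prefers to vote sincerely can reach vanishing error if and only if $R\ge3$, and zero error if and only if $R\ge4$. If one state has prior probability $\bar\mu>1/2$, the best accuracy of a sincere equilibrium jumps from at most $\bar\mu$ to one at $R=3/(2\bar\mu)$. Strict incentives then require a budget linear in $n$, whose leading constant we determine. The positive results establish existence. They deter effort deviations mainly through a voting equilibrium in which nobody is paid, and some use randomized votes off the equilibrium path.

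## 1 Introduction

A blockchain that delegates governance to representatives must pay them to study proposals. The budget is usually fixed, while the number of representatives may be large. If the budget is spread evenly, each representative learns little and the collective decision is poor.

Beccuti and Schneider [1] formalize this problem for delegated representatives (DReps) whose effort raises both their signal precision and their voting weight. They propose the *conditional proportional sharing rule* (CPSR). It divides the budget within the winning coalition, provided that this coalition contains a majority of the $2n+1$ DReps. Let $R$ be the ratio of the budget to the marginal cost of effort. They show that CPSR supports perfect accuracy, with strict incentives to vote sincerely, when
$$R\ \ge\ R_n:=\frac{(2n+1)^2}{4n}\ >\ n+1 .$$
Their general accuracy improvement over plain proportional sharing (PSR) holds just below $R_n$. For fixed $R$, they prove that symmetric equilibria lose any advantage over the prior as $n$ grows. They note that this bound does not cover concentrated effort.

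CPSR appears badly suited to concentration, since a few informed DReps cannot be paid unless many others vote with them. We show that this headcount condition also sustains concentration. When a small group holds a secure majority of the weight, there is a voting equilibrium in which that group opposes everyone else and nobody is paid. We call it a *deadlock*. The prospect of a deadlock deters effort deviations.

Call an equilibrium *strictly sincere* if all efforts are positive and, on the equilibrium path, each DRep votes for the alternative she finds more likely and strictly prefers to do so. This is the incentive standard met by the positive results on CPSR in [1].

> **Result 1. Vanishing error requires exactly $R\ge3$.**
> Under a neutral prior, CPSR has strictly sincere equilibria with exponentially small error whenever $R\ge3$ and $n$ is large. For fixed $R<3$, the error of all sincere equilibria stays bounded away from zero as $n$ grows. With randomized votes off the path, accuracy $1/2+R/7-o(1)$ remains attainable for these smaller budgets.
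> *Theorem 1.*

Under PSR, accuracy tends to $1/2$ at every fixed budget. The gap between the two rules can therefore approach $1/2$.

> **Result 2. Zero error requires exactly $R\ge4$.**
> Under a neutral prior, and allowing randomized votes off the path, CPSR has a strictly sincere equilibrium with perfect accuracy for every $R\ge4$ and $n\ge5$. For each $R<4$, it has none once $n$ is large.
> *Theorem 2.*

At a neutral prior, the requirement $R\ge R_n$ can thus be replaced by a constant, and $4$ is the best one. If all votes must be deterministic, $R\ge 6$ suffices (Example 1).

> **Result 3. A biased prior makes strictness expensive.**
> Let the likelier state have probability $\bar\mu>1/2$. In large committees, sincere equilibria can be perfectly accurate if $R\ge3/(2\bar\mu)$ and cannot beat the prior otherwise. For strictly sincere equilibria, the transition from the prior to vanishing error occurs at
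> $$R=(1+o(1))\,\frac{\bar\mu-1/2}{2\bar\mu}\,(2n+1).$$
> *Theorems 3 and 4.*

Efforts are deterministic throughout, as in [1]. The lower bounds hold for every choice of voting equilibria off the path, including randomized ones.

**Roadmap.** Section 2 recalls the model. Section 3 introduces deadlock and its limits. Sections 4 and 5 treat neutral and biased priors, and Section 6 concludes. Appendix A contains the proofs. Appendix B shows that deadlock can be avoided if DReps without voting weight need not vote sincerely.

### 1.1 Related Literature

The model, the rule and the equilibrium concept come from [1]. So does the method of supporting an effort profile by selecting among voting equilibria after deviations. That paper uses sincere and pooling continuations to support symmetric profiles. We add deadlock, study asymmetric profiles and prove matching lower bounds. Using a bad final-stage equilibrium as a threat is a classical idea [2].

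The value of concentrating effort is due to Birmpas, Lazos, Markakis and Penna [3]. They show that one informed DRep is optimal under linear costs. They also support $k$ active DReps by paying each DRep whose weight is at least $1/k$. With $k=2$, their rule reaches perfect accuracy at $R=1$. Its payments do not depend on votes, so it gives no strict reason to vote sincerely. Our thresholds concern CPSR and are not lower bounds for all payment rules.

Caragiannis and Schwartzbach [5] reward outcome-neutral jurors for agreement, with equal voting weights. Deadlock has no counterpart there, because weight and headcount majorities coincide. Persico [8] and Koriyama and Szentes [7] study committees in which costly information limits how many members become informed. Their members care about the decision, whereas ours care only about payments.

## 2 Model

The DReps are $N=\{1,\dots,2n+1\}$, with $n\ge1$. A proposal is good with probability $\mu\in(0,1)$ and bad otherwise. Put
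$$\bar\mu=\max\{\mu,1-\mu\},\qquad \delta=\bar\mu-\tfrac12 .$$
The DReps simultaneously choose efforts $x_i\in[0,1/2]$ at cost $ax_i$. Voting weights are proportional to efforts and are public, so a DRep with positive effort can infer the profile $\mathbf x$. Each DRep then receives a private binary signal that is correct with probability $1/2+x_i$, independently across DReps given the state. We call a DRep with effort $1/2$ an *expert*.

Everyone votes to accept or reject. Write $x(C)=\sum_{j\in C}x_j$. The winning coalition $W$ is the side with more effort, and a fair coin breaks ties. If all efforts are zero, the proposal is rejected. A vote or decision is *correct* if it accepts a good proposal or rejects a bad one. *Accuracy* is the probability of a correct decision.

A *sincere* DRep accepts exactly when her posterior that the proposal is good exceeds $1/2$. The *default* vote is acceptance if $\mu>1/2$ and rejection otherwise. The *default state* is the state in which this vote is correct. A sincere DRep either always casts the default vote or follows her signal. In the second case she is *signal-contingent* (SC). She is SC if $x_i>\delta$, and only if $x_i\ge\delta$ and $x_i>0$.

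### 2.1 Expected Payoffs

Let the budget be $B$, put $R=B/a>0$, and measure payoffs in units of $a$. Under CPSR, a DRep with $x_i>0$ receives $Rx_i/x(W)$ if $i\in W$ and $|W|\ge n+1$. All other payments are zero. Her expected payoff is $x_i(r_i-1)$, where
$$r_i=R\;\mathbb E\!\left[\frac{\mathbf 1\{i\in W,\ |W|\ge n+1\}}{x(W)}\right]$$
is her *return* per unit of effort.

### 2.2 Equilibrium and Incentive Properties

A *voting equilibrium* at $\mathbf x$ is a profile of voting rules that are best responses after every signal. We allow independent randomization of votes and indicate where our constructions use it.

**Definition 1 (Equilibrium).** An *equilibrium* consists of an effort profile and a voting equilibrium after every effort profile, such that no DRep gains by changing her effort. A DRep with zero effort may condition only on weights. The equilibrium is *sincere* if everyone votes sincerely on the path. It is *strictly sincere* if, in addition, all efforts are positive and the sincere vote on the path is the unique best response at every posterior other than $1/2$.

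The last condition is called strict sincere-voting incentive compatibility (strict SVIC) in [1]. Zero effort guarantees payoff zero, so every equilibrium satisfies
$$r_i\ge1\ \text{ whenever }x_i>0,\qquad x(N)\le R. \tag{1}$$

Suppose that $\mu=1/2$, all efforts are positive and the other DReps are sincere. Then DRep $i$'s returns $r_i^+$ from a correct vote and $r_i^-$ from a wrong vote do not depend on the state. Hence
$$\text{strict SVIC holds}\iff r_i^+>r_i^-\ \text{ for all }i. \tag{2}$$

For comparison, PSR pays $Rx_i/x(N)$ regardless of votes. The marginal payoff $R(x(N)-x_i)/x(N)^2-1$ is strictly larger for a DRep with smaller effort, so all PSR equilibria have symmetric efforts. By [1, Theorem 2], their accuracy is at most $\bar\mu+O(R/\sqrt n)$.

## 3 Deadlock under CPSR

Two voting equilibria are readily available. The first is *pooling*, in which everyone casts the default vote. A dissenter is alone and is never paid [1, Proposition 2]. The second is *coin flipping*, in which everyone votes uniformly at random. Both votes then earn the same, because CPSR treats the alternatives alike. Unequal weights create a third.

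### 3.1 Supporting asymmetric profiles

**Definition 2 (Blocking set).** A nonempty set $C$ of at most $n-1$ DReps with positive effort is *blocking* if
$$x(C)-x(N\setminus C)>2\max_{j\in C}x_j .$$
A profile is *protected* if a blocking set exists after every unilateral deviation to a positive effort.

Since efforts are at most $1/2$, a margin $x(C)-x(N\setminus C)>1$ always suffices.

**Lemma 1 (Deadlock).** Let $C$ be blocking. Suppose its members vote against the default and all other DReps vote for it. This is a voting equilibrium in which nobody is paid.

*Proof.* The set $C$ wins and is too small to be paid. A member who switches joins the losing side. An outsider who switches joins a coalition of at most $n$ members. ∎

**Proposition 1 (Supporting a profile).** Suppose sincere voting is a voting equilibrium at $\mathbf x$ and gives everyone a nonnegative payoff. Then $\mathbf x$ is the effort profile of a sincere equilibrium in each of the following cases.

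1. The profile is protected. No randomization is then needed.
2. The profile is positive, and after each unilateral deviation to a positive effort, deadlock, pooling or coin flipping gives the deviator at most her payoff at $\mathbf x$.

At a protected profile, the effort constraints therefore reduce to participation.

**Example 1 (Perfect accuracy with deterministic votes).** Let $\mu=1/2$, $n\ge5$ and $R\ge6$. DReps 1, 2 and 3 are experts, and DRep 4 has effort $y<1/4$. The others have positive efforts with total $d<y$.

Any two experts outweigh everyone else. The decision is therefore always correct, and a wrong vote is never paid. A correct vote is paid with probability at least
$$h:=\Pr[\mathrm{Bin}(2n-2,\tfrac12)\ge n-2]>\tfrac12 .$$
By (2), strict SVIC holds. Every return is at least $Rh/(3+4y)$, which exceeds one for small $y$.

If one of DReps 1–4 deviates to a positive effort, $\{1,2,3,4\}$ is blocking. If another DRep $i$ does, $\{1,2,3,i\}$ is blocking. Proposition 1 gives a strictly sincere equilibrium with accuracy one.

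### 3.2 Limits on concentration

A DRep who outweighs all the others cannot be deadlocked. The next lemma bounds how far any continuation can reduce her payment.

**Lemma 2 (Guarantee for a dominant DRep).** Let DRep $i$ have the largest effort $z>0$, and let the others have total effort $Y$. Suppose every coalition that contains $i$ and has at least $n+1$ members holds a strict majority of the weight. Against any voting rules of the others, she has a randomized voting rule whose return in each state is at least
$$\frac{R}{2z+Y}\,\min\Big\{1,\ 2-\frac Yz\Big\}.$$
In particular, if $z>Y$, her payoff in every voting equilibrium is at least $Rz/(2z+Y)-z$.

The headcount condition also restricts play on the equilibrium path.

**Lemma 3 (Few signal-contingent DReps).** Suppose a sincere equilibrium has between $1$ and $n$ SC DReps. Then they are all experts, there are at least three of them, and $R\ge3/(2\bar\mu)$. The equilibrium is not strictly sincere.

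## 4 A Neutral Prior

**Theorem 1 (Budget for vanishing error).** Let $\mu=1/2$ and fix $R>0$. There is $c>0$ such that the following hold for all sufficiently large $n$.

1. If $R\ge3$, CPSR has a strictly sincere equilibrium, with deterministic voting rules, whose accuracy is at least $1-e^{-cn}$.
2. If $R<3$, every sincere equilibrium has accuracy at most $1-c$.
3. If $R<3$, CPSR has a strictly sincere equilibrium, with coin flipping after some deviations, whose accuracy is at least $1/2+R/7-e^{-cn}$.

The equilibrium in part 1 has one expert. Slightly fewer than half of the other DReps share a total effort just above $1/2$, and the rest exert almost none. Their sincere votes nearly cancel, so the expert almost always decides. Their combined weight nevertheless keeps deadlock available after any deviation.

The constant $3$ arises as follows. Vanishing error needs a DRep who is almost an expert. The others must hold total effort at least about $1/2$, or Lemma 2 lets her profit from working less. About half of this effort votes with her, so the paid coalition has effort about $3/4$. The least informed DRep is correct about half the time, and the headcount condition then holds about half the time. Her return is thus about $(R/4)/(3/4)=R/3$, which must be at least one.

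**Theorem 2 (Budget for perfect accuracy).** Let $\mu=1/2$.

1. If $R\ge4$ and $n\ge5$, CPSR has a strictly sincere equilibrium with accuracy one. It uses coin flipping after some deviations.
2. If $R<4$, then for all sufficiently large $n$ no strictly sincere equilibrium has accuracy one.

Removing an exponentially small error thus raises the required budget by a third. Zero error requires the experts to outweigh all other DReps together. With a single expert, small deviations then cannot be deadlocked, and the least informed DRep gains by multiplying her effort. With two experts, her return is at most about $R/4$.

## 5 A Biased Prior

When $\mu\ne1/2$, weakly informed sincere DReps all cast the default vote. They then help satisfy the headcount condition in only one state.

**Theorem 3 (Sincere equilibria).** Let $\mu\ne1/2$.

1. If $R\ge3/(2\bar\mu)$ and $n\ge5$, CPSR has a sincere equilibrium with deterministic voting rules and accuracy one.
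2. If $R<3/(2\bar\mu)$ and $n\ge R/\delta$, every sincere equilibrium has accuracy at most $\bar\mu$.

In part 1, three experts are paid in the default state and are indifferent in the other. Removing this indifference takes a budget proportional to the committee size.

**Theorem 4 (Strictly sincere equilibria).** Let $\mu\ne1/2$, fix $\rho>0$, and put $R=\rho(2n+1)$ and $\rho^*=\delta/(2\bar\mu)$. The following hold for all sufficiently large $n$.

1. If $\rho>\rho^*$, CPSR has a strictly sincere equilibrium with deterministic voting rules and accuracy $1-e^{-\Omega(n)}$.
2. If $\rho<\rho^*$, every strictly sincere equilibrium has accuracy exactly $\bar\mu$.

The threshold is the least cost of half a committee of votes against the default. Effort just above $\delta$ buys one such vote with probability about $\bar\mu$ in the non-default state. A symmetric sincere equilibrium needs $\rho\ge\delta$ to use any information. Asymmetry therefore saves a factor of $2\bar\mu$, but the linear order of the budget in [1] cannot be improved.

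## 6 Conclusion and Discussion

Under a neutral prior, CPSR can combine strict voting incentives with perfect accuracy on a budget independent of the committee size. Under any fixed biased prior, it cannot. In both cases we identified the budget it needs.

These results describe the best equilibria of the rule. DReps are indifferent in a deadlock, and we do not claim that it survives refinements such as trembling-hand perfection. The lower bounds apply under every refinement. Appendix B obtains perfect accuracy without deadlock, for every prior and at a constant budget, when DReps with zero weight split their ballots.

Three questions remain. We have not determined the best accuracy for $R<3$ at a neutral prior, and we do not claim that $1/7$ is optimal. The case $\rho=\rho^*$ of Theorem 4 is open. It is also open what budget strictly sincere equilibria need when all continuations must be trembling-hand perfect.

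## A Missing Proofs

Besides the inequalities of Chebyshev and Hoeffding, we use three standard facts about independent Bernoulli variables.

- Their sum has a unimodal distribution.
- If the sum has variance $\sigma^2$, its distribution function is within $O(1/\sigma)$ of the normal one with the same mean and variance (Berry–Esseen).
- An increasing and a decreasing function of the variables are nonpositively correlated (Harris [6]).

### A.1 Proof of Proposition 1

Prescribe sincere voting at $\mathbf x$. After a unilateral deviation to a positive effort, prescribe deadlock in case 1 and the stated continuation in case 2. Prescribe pooling at every other profile. Distinct unilateral deviations lead to distinct profiles, so this is well defined, and every continuation is a voting equilibrium.

A DRep with zero effort is always asked to cast the default vote, so the prescription is feasible. A deviation followed by deadlock yields a negative payoff, and a deviation to zero effort yields zero. All other deviations are unprofitable by assumption. ∎

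### A.2 Proof of Lemma 2

We first prove an inequality that is used again later. Let $v_k$ be independent Bernoulli variables with means $q_k$. Put $K=\sum v_k$, $A=\sum x_kv_k$, $\alpha=\mathbb EA$ and $Y=\sum x_k$. For $z>0$ and any integer $\ell$,
$$(z+\alpha)\,\mathbb E\frac{\mathbf 1\{K\ge\ell\}}{z+A}\ \ge\ \Pr[K\ge\ell]-\frac{Y-\alpha}{z}\Pr[K=\ell]. \tag{3}$$
Indeed, convexity gives $\frac{z+\alpha}{z+A}\ge1-\frac{A-\alpha}{z+\alpha}$. The left side of (3) is therefore at least $\Pr[K\ge\ell]-\mathrm{Cov}(A,\mathbf 1\{K\ge\ell\})/(z+\alpha)$. Moreover,
$$\mathrm{Cov}(v_k,\mathbf 1\{K\ge\ell\})=q_k(1-q_k)\Pr[K-v_k=\ell-1]\le(1-q_k)\Pr[K=\ell].$$
Multiplying by $x_k$ and summing proves (3).

Now fix the state, and let $v_k$ indicate acceptance by DRep $k\ne i$. DRep $i$'s returns from acceptance and rejection are
$$u^{\rm acc}=R\,\mathbb E\frac{\mathbf 1\{K\ge n\}}{z+A},\qquad u^{\rm rej}=R\,\mathbb E\frac{\mathbf 1\{K\le n\}}{z+Y-A}.$$
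Apply (3) with $\ell=n$ to $(v_k)$ and to $(1-v_k)$, and add:
$$(z+\alpha)u^{\rm acc}+(z+Y-\alpha)u^{\rm rej}\ge R\Big(1+\Big(1-\frac Yz\Big)\Pr[K=n]\Big)\ge R\min\Big\{1,2-\frac Yz\Big\}.$$

It remains to find one voting rule that accepts with probability $(z+\alpha)/(2z+Y)$ in each state, although $\alpha$ depends on the state. DRep $i$ accepts outright with probability $z/(2z+Y)$ and rejects outright with the same probability. With probability $x_k/(2z+Y)$, she imitates DRep $k$. To do so, she flips her own signal with probability $(1-x_k/z)/2$ and applies $k$'s voting rule. This garbled signal [4] has precision $1/2+x_k$, so the imitation accepts with probability $q_k$ in each state. ∎

### A.3 Proof of Lemma 3

At most $n$ DReps ever vote against the default, so an SC DRep who does so receives nothing. Consider such a DRep after the signal against the default.

If she is not an expert, she assigns positive probability to the event that the state is the default state and everyone else casts the default vote. The default vote then has positive expected payment, contradicting sincerity. So every SC DRep is an expert.

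Suppose there are at most two. By switching to the default, she joins a side with at least $2n\ge n+1$ members and effort at least $1/2$. The opposing effort is at most $1/2$, so she is paid with positive probability. This again contradicts sincerity, and there are at least three experts.

An expert is paid only in the default state, and then receives at most $R/3$. By (1), $\bar\mu R/3\ge1/2$. In the other state, her sincere vote pays zero and cannot be her unique best response. ∎

### A.4 Proof of Theorem 1, parts 1 and 3

**A family of profiles.** DRep 1 has a fixed effort $x\in(0,1/2]$. Another $n-3$ DReps, the *backers*, have effort $D/(n-3)$ each, where $D$ converges to a positive constant. The remaining $n+3$ DReps have effort $n^{-2}$. The total effort of the DReps other than 1 is $Y=D+O(1/n)$.

Let $\xi_k=1$ if DRep $k$'s signal is correct and $\xi_k=-1$ otherwise. Put
$$Z=\sum_{k\ne1}x_k\xi_k,\qquad H=\sum_{k\ne1}\xi_k .$$
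Since $\sum_{k\ne1}x_k^2=O(1/n)$, both $\mathbb EZ$ and $\mathbb EZ^2$ are $O(1/n)$. Hoeffding's inequality gives $\Pr[|Z|\ge x/2]=e^{-\Omega(n)}$. Outside this event DRep 1's side wins, even if one other vote is changed. Accuracy under sincere voting is therefore at least $1/2+x-e^{-\Omega(n)}$.

The sum $H$ has bounded mean and variance of order $n$. So DRep 1's side meets the headcount condition with probability $1/2+o(1)$, and $\Pr[H=0]\to0$. The effort on her side is $x+D/2+o(1)$ in probability. For $j\ne1$, it follows that
$$r_j^\pm=\Big(\frac12\pm x\Big)\frac{R}{2x+D}+o(1),\qquad r_j=\frac{R}{4x+2D}+o(1),\qquad r_1=\frac{R}{2x+D}+o(1). \tag{4}$$
In particular, $r_j^+>r_j^-$ for large $n$.

**DRep 1's vote.** Her two returns have the same limit, so we need a finer estimate. Put $s=x+Y/2$. Then
$$\frac{r_1^+-r_1^-}{R}=\mathbb E\left[\frac{\mathbf 1\{H\ge0\}}{s+Z/2}-\frac{\mathbf 1\{H\le0\}}{s-Z/2}\right]+O(1/n),$$
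where the error term covers the event that her side loses. Both denominators are at least $x$. Expanding to first order in $Z$, with remainder $O(Z^2)$, gives
$$\frac{r_1^+-r_1^-}{R}=\frac{\mathbb E\,\mathrm{sgn}H}{s}-\frac{\mathbb EZ+\mathbb E[Z\mathbf 1\{H=0\}]}{2s^2}+O(1/n). \tag{5}$$
By Cauchy–Schwarz, $|\mathbb E[Z\mathbf 1\{H=0\}]|\le\sqrt{\mathbb EZ^2\,\Pr[H=0]}=o(n^{-1/2})$.

For $j\ne1$, put $H_j=H-\xi_j$. We have $1-2t\ge e^{-4t}$ on $[0,1/4]$, so each realization of the $2n-1$ signs in $H_j$ has probability at least $2^{1-2n}e^{-4Y}$. Hence
$$\min\{\Pr[H_j=1],\Pr[H_j=-1]\}\ge\binom{2n-1}{n}2^{1-2n}e^{-4Y}=\Omega(n^{-1/2}). \tag{6}$$
The same bound holds when the efforts are scaled by any factor in $[0,1]$.

As a function of $(x_k)_{k\ne1}$, the quantity $\mathbb E\,\mathrm{sgn}H$ vanishes at zero and has partial derivatives $\Pr[|H_j|=1]$. Integrating along the segment from zero and using (6) gives $\mathbb E\,\mathrm{sgn}H=\Omega(Yn^{-1/2})$. The first term of (5) therefore dominates. By (2), strict SVIC holds for large $n$.

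**Blocking sets.** After a deviation to a positive effort $z$, let $C$ consist of DRep 1, the backers and the deviator. Then $|C|\le n-1$. If $k$ has the largest effort in $C$, then $C$ is blocking exactly when $x(C\setminus\{k\})-x(N\setminus C)>x_k$. Counting only backers other than $k$ and the deviator gives
$$x(C\setminus\{k\})-x(N\setminus C)\ \ge\ D-\frac{2D}{n-3}-\frac{n+3}{n^2}. \tag{7}$$

**Part 1.** Take $x=1/2$ and $D=1/2+3/n$. The right side of (7) is $1/2+1/n+O(n^{-2})$, so the profile is protected for large $n$. By (4), $r_1\to2R/3>1$.

For $j\ne1$, let $K$ and $A$ be the number and total effort of correct voters in $N\setminus\{1,j\}$. Then $\mathbb EA=1/4+O(1/n)$. Apply (3) to these voters with $z=1/2+x_j$ and $\ell=n-1$:
$$r_j^+\ge\frac{R}{3/4+O(1/n)}\Big(\Pr[K\ge n]+\big(\tfrac12-o(1)\big)\Pr[K=n-1]\Big)-e^{-\Omega(n)} .$$
Each of the $2n-1$ voters is correct with probability at least $1/2$, so $\Pr[K\ge n]\ge1/2$. By (6), $\Pr[K=n-1]=\Omega(n^{-1/2})$. Consequently, for $R\ge3$,
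$$r_j\ge\frac{r_j^+}2\ge\frac R3\big(1+\Omega(n^{-1/2})\big)>1 .$$
Proposition 1(1) applies.

**Part 3.** Take $x=R/7$ and $D=R/5$. By (4), $r_j\to35/34$ for $j\ne1$, and DRep 1's payoff tends to $18R/119$. All payoffs are therefore positive for large $n$.

Use deadlock when $C$ is blocking, and coin flipping otherwise. In the latter case, (7) gives $x_k\ge D-o(1)>x$, so $k$ is the deviator. Thus $z\ge D-o(1)$ if she is DRep 1, and $z\ge x+D-o(1)$ if she is not.

Under coin flipping, her side meets the headcount condition with probability $1/2+o(1)$. Apart from her and DRep 1, it contains effort $D/2+o(1)$ in probability. These estimates are uniform in $z$.

If she is not DRep 1, her return is at most
$$\frac R4\left(\frac1{z+D/2}+\frac1{z+x+D/2}\right)+o(1)\le\frac{70}4\Big(\frac1{31}+\frac1{41}\Big)+o(1)=\frac{1260}{1271}+o(1),$$
so her payoff is negative.

If she is DRep 1, her payoff is at most $Rz/(2z+D)-z+o(1)$. The function $Rz/(2z+D)-z$ has derivative at most $-4/9$ for $z\ge D$. Her payoff is thus at most $2R/15+o(1)$, and $2/15<18/119$. Proposition 1(2) applies. ∎

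### A.5 Proof of Theorem 1, part 2

We prove a statement that is also needed for Theorem 2.

**Lemma 4.** Let $\mu=1/2$ and fix $R<9/2$. Consider sincere equilibria along a sequence $n\to\infty$, each with at least $n+1$ positive efforts, whose accuracy tends to one. Let DRep 1 have the largest effort, let $j\ne1$ have the smallest positive effort, and put $Y=x(N)-x_1$. Let $\varepsilon$ be the probability that the decision or DRep 1's vote is wrong. Then $x_1\to1/2$,
$$r_1\le\frac{R}{2x_1+Y}+O(n^{-1/2}+\varepsilon),\qquad r_j\le\frac{R}{2(2x_1+Y)}+O(n^{-1/2}+\varepsilon), \tag{8}$$
$\liminf Y\ge1/2$, and $R\ge3$.

*Proof.* **A near-expert exists.** A signal of precision $1/2+x_k$ can be generated by revealing the state with probability $2x_k$ and flipping a fair coin otherwise. If every signal is a coin, the decision is wrong with probability $1/2$. The error is thus at least $\frac12\prod_k(1-2x_k)$.

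If $x_1\le t<1/2$, concavity of the logarithm gives $1-2x_k\ge(1-2t)^{x_k/t}$. By (1), the error is then at least $\frac12(1-2t)^{R/t}$. Hence $x_1\to1/2$ and $\varepsilon\to0$. We may assume $x_1\ge1/4$.

**The headcount.** Let $T$ be the set of correct voters in $N\setminus\{1,j\}$. We claim that
$$\Pr[|T|\ge n-1]=\tfrac12+O(n^{-1/2}). \tag{9}$$
Suppose $m\ge n-1$ of these $2n-1$ DReps have positive effort. They follow their signals, and the rest reject. The number $L$ of acceptances among the $2n-1$ DReps has mean within $R$ of $m/2$ in either state. Its variance $\sigma^2\ge m/4-R/2$ is the same in both states.

The event in (9) is $\{L\ge n-1\}$ in the good state and $\{L\le n\}$ in the bad state. Put $t=(n-m/2)/\sigma$ and let $\Phi$ be the standard normal distribution function. By Berry–Esseen, these events have probabilities $1-\Phi(t)$ and $\Phi(t)$, up to $O(n^{-1/2})$. Averaging proves (9).

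**The share.** For $b\ge1/4$ and $y\in[0,1/2]$,
$$\frac{1/2+y}{b+y}+\frac{1/2-y}{b}=\frac{b+y/2-y^2}{b(b+y)}\le\frac1{b+y/2},$$
since cross-multiplication reduces the inequality to $y^2/4\le y^2(b+y/2)$. Applying it to one DRep at a time shows that, in each state,
$$\mathbb E\frac1{x_1+x(T)}\le\frac{2}{2x_1+Y-x_j}.$$
Given the state, $\mathbf 1\{|T|\ge n-1\}$ is increasing in $T$ and $1/(x_1+x(T))$ is decreasing. Harris's inequality, (9) and $x_j\le R/(n+1)$ give
$$\mathbb E\frac{\mathbf 1\{|T|\ge n-1\}}{x_1+x(T)}\le\frac1{2x_1+Y}+O(n^{-1/2}).$$

We always have $x(W)\ge x_1/2\ge1/8$, so the event of probability $\varepsilon$ contributes $O(\varepsilon)$ to any return. Outside it, payment requires $|T|\ge n-1$, and $x(W)\ge x_1+x(T)$. For $j$ to be paid, her signal must also be correct. This has probability $1/2+O(1/n)$, independently of $T$. This proves (8).

**Effort incentives.** Pass to any subsequence with $Y\to Y_\infty$, and suppose $Y_\infty<1/2$. Put
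$$\psi(z)=\frac{Rz}{2z+Y_\infty}-z .$$
By (8), DRep 1's payoff is at most $\psi(1/2)+o(1)$. By Lemma 2, a deviation to any fixed $z\in(Y_\infty,1/2)$ gives her at least $\psi(z)-o(1)$. Thus $\psi(z)\le\psi(1/2)$ for all such $z$, and $\psi'(1/2)\ge0$.

This last inequality reads $RY_\infty\ge(1+Y_\infty)^2$, which is impossible for $Y_\infty<1/2$ and $R<9/2$. Hence $Y_\infty\ge1/2$. Finally, $r_j\ge1$ and (8) give $R\ge2(1+Y_\infty)\ge3$. ∎

Now let $R<3$. If part 2 failed, there would be sincere equilibria along a sequence $n\to\infty$ with accuracy tending to one. At $\mu=1/2$, the SC DReps are those with positive effort. There is eventually at least one, so Lemma 3 shows that there are at least $n+1$. Lemma 4 gives $R\ge3$, a contradiction. ∎

### A.6 Proof of Theorem 2, part 1

DReps 1 and 2 are experts, and DRep 3 has effort $y<1/4$. The other $2n-2$ DReps have equal positive efforts with total $d<y$. Any two of DReps 1–3 outweigh everyone else, so sincere voting has accuracy one. Define
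$$h_k=\Pr[\mathrm{Bin}(2n-2,\tfrac12)\ge n+1-k],\qquad P=\frac{R(h_2+h_3)}4 .$$
We have $1/2<h_2<h_3$. Since $R\ge4$, it follows that
$$P>1,\qquad Rh_2/2<P,\qquad Rh_3/2>1 .$$

**Voting and participation.** Fix $n$ and let $y\to0$. The following limits are uniform in $d<y$.

An expert's expected payment from a correct vote tends to $P$. A wrong vote wins only if DRep 3 is also wrong, and its expected payment tends to $Rh_2/2$. For any other DRep, a wrong vote loses, while the return from a correct vote tends to $Rh_3$. Her sincere return tends to $Rh_3/2$.

For small $y$, strict SVIC therefore holds by (2). Each expert's payoff is close to $P-1/2>0$. Every other return is at least $1+\gamma$, for some $\gamma>0$ independent of $y$ and $d$.

**An expert deviates to $z\in(0,1/2)$.** Use coin flipping. When she votes with the other expert, her share is at most $1/2$. This event contributes at most $P/2$ to her expected payment.

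When she opposes the other expert, she can win only if DRep 3 joins her and $z>1/2-2y$. This contributes at most $Rh_2/4$. Her payoff is therefore at most
$$\max\Big\{\frac P2,\ \ \frac P2+\frac{Rh_2}4-\frac12+2y\Big\}.$$
As $y\to0$, both terms have limits strictly below $P-1/2$. Fix $y$ small enough that this deviation is unprofitable.

**Another DRep deviates to $z>0$.** If the deviator is $i>3$, then $\{1,2,3,i\}$ is blocking, since $n\ge5$. If she is DRep 3 and $z>d$, then $\{1,2,3\}$ is blocking.

If she is DRep 3 and $z\le d$, use pooling. She then earns at most $Rd$, whereas her payoff on the path is at least $\gamma y$. Choosing $d<\gamma y/R$ makes this deviation unprofitable. Proposition 1(2) applies. ∎

### A.7 Proof of Theorem 2, part 2

Fix $R<4$, and suppose strictly sincere equilibria with accuracy one exist along a sequence $n\to\infty$. We use Lemma 4 and its notation. In particular, $R\ge3$. All non-experts can be wrong at once, so the experts must hold a strict majority of the effort. Thus DRep 1 is an expert and $\varepsilon=0$.

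If there are at least two experts, then $x(W)\ge1$. By (9), $r_j\le R/4+o(1)<1$, contrary to (1). So for large $n$ there is exactly one expert. Hence $Y<1/2$, and $Y\to1/2$ by Lemma 4. Put
$$\kappa=\frac{R}{2(1+Y)}>1 .$$
By (8), there is a constant $c_1$ with
$$r_j\le\kappa+c_1n^{-1/2}. \tag{10}$$

Fix $M>\max\{1,250c_1\}$, and let $j$ deviate to $z=Mx_j=O(1/n)$. We show that, for large $n$, her return $r_j'$ in *every* voting equilibrium after the deviation satisfies
$$r_j'\ge\kappa+\frac1{250\sqrt n}. \tag{11}$$
Together with (10), this gives $Mx_j(r_j'-1)>x_j(r_j-1)$, the desired contradiction.

**The expert's return.** Fix a voting equilibrium after the deviation. A coalition containing DRep 1 and at least $n$ others has effort at least $1/2+nx_j$. Its complement has effort below $1/2+Mx_j$. Lemma 2 therefore applies once $n\ge M$.

The expert knows the state $S$. Every vote she casts with positive probability in state $S$ yields her best return $u_S$ in that state. By Lemma 2,
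$$u_S\ge2\kappa-O(1/n).$$

**The value of joining the expert.** Fix $S$ and such a vote $v$. Let $L$ and $A$ be the number and total effort of DReps in $N\setminus\{1,j\}$ who vote $v$. Let $q$ be the probability that $j$ votes $v$. All probabilities here are conditional on $S$, so the votes are independent. Define
$$V=R\,\mathbb E\frac{\mathbf 1\{L\ge n-1\}}{1/2+z+A},\qquad V'=R\,\mathbb E\frac{\mathbf 1\{L\ge n\}}{1/2+A}.$$
If both 1 and $j$ vote $v$, each has return $V$. Also, $u_S=qV+(1-q)V'$. Total effort tends to one and $R\ge3$, so $V-V'\ge\Pr[L=n-1]-O(1/n)$. Therefore
$$V\ge u_S+(1-q)\Pr[L=n-1]-O(1/n).$$

We distinguish two cases.

- Suppose $\Pr[L\ge n]$ or $\Pr[L\le n-1]$ is at least $3/4$. Then one of the expert's votes is paid with probability at least $3/4$, so $u_S\ge3R/4-o(1)$. Since $2\kappa\to2R/3$, we have $u_S\ge2\kappa+1/5$ for large $n$.
- Suppose both probabilities exceed $1/4$. Since $\mathrm{Var}\,L\le n/2$, Chebyshev's inequality places all but $1/8$ of the mass of $L$ on at most $5\sqrt n$ integers. Each of the two events thus contains a point of mass at least $1/(40\sqrt n)$. Unimodality gives $\Pr[L=n-1]\ge1/(40\sqrt n)$.

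In both cases,
$$V\ge2\kappa+\frac{1-q}{40\sqrt n}-O(1/n). \tag{12}$$

**The deviator's return.** Now average over the state and the expert's vote. If $\mathbb Eq\ge2/3$, then (12) gives
$$r_j'\ge\mathbb E[qV]\ge\tfrac43\kappa-O(1/n).$$
Otherwise, use the fact that $j$ could flip a fair coin:
$$r_j'\ge\tfrac12\mathbb EV\ge\kappa+\frac1{240\sqrt n}-O(1/n).$$
Either bound implies (11) for large $n$. ∎

### A.8 Proof of Theorem 3

*Part 1.* Let three DReps be experts and let the others exert zero effort. In the default state, all sincere votes agree. Each expert receives $R/3$ and would receive nothing by dissenting. In the other state, sincere voting is the deadlock of the three experts. Sincere voting is thus a voting equilibrium, with accuracy one.

Each expert's payoff is $\bar\mu R/3-1/2\ge0$. After any deviation to a positive effort, at most four DReps have positive effort, and their total exceeds one. They form a blocking set, so Proposition 1(1) applies.

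*Part 2.* By (1), at most $R/\delta\le n$ DReps are SC. By Lemma 3, none is. The decision is then independent of the state, and accuracy is at most $\bar\mu$. ∎

### A.9 Proof of Theorem 4

*Part 1.* Choose $x\in(\delta,1/2)$, put $p=1/2+x$, and choose $\lambda\in(1/(2p),1)$, so that
$$\lambda px<\bar\mu\rho .$$
This is possible because $\lambda px$ can be made arbitrarily close to $\delta/2=\bar\mu\rho^*$. Give effort $x$ to $m=\lceil\lambda(2n+1)\rceil$ DReps and effort $n^{-2}$ to the rest. For large $n$, exactly the first group is SC.

We have $\lambda p>1/2$ and $p>1/2$. By Hoeffding's inequality, in either state and with probability $1-e^{-\Omega(n)}$, the correct side wins and meets the headcount condition whatever any single DRep does. This gives the stated accuracy.

The correct side has effort $(\lambda px+o(1))(2n+1)$ in probability, and all returns are bounded by $2R/x(N)=O(1)$. In each state, the return from a correct vote therefore tends to $\rho/(\lambda px)>1/\bar\mu$, and the return from a wrong vote tends to zero. All posteriors are bounded away from $1/2$, so strict SVIC holds for large $n$. Each sincere vote is correct with probability at least $\bar\mu$, so all payoffs are positive.

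After a deviation, let $C$ consist of $n-1$ non-deviating members of the first group. Then
$$x(C)-x(N\setminus C)\ge(2n-2-m)x-\tfrac12-o(1).$$
This tends to infinity because $\lambda<1$. The profile is protected, and Proposition 1(1) applies.

*Part 2.* Suppose a strictly sincere equilibrium has an SC DRep. By Lemma 3, it has at least $n+1$. By (1), one of them, say $i$, has $x_i<2\rho<1/2$.

Every SC DRep $k$ has $x_k\ge\delta$, and hence $1/2+x_k\le x_k\bar\mu/\delta$. In either state, the expected number of votes against the default is therefore at most
$$\frac{\bar\mu R}{\delta}=\frac{\rho}{\rho^*}\cdot\frac{2n+1}2 .$$
By Hoeffding's inequality, the probability that at least $n$ DReps other than $i$ vote against the default is $e^{-\Omega(n)}$. Her return from that vote is thus at most $e^{-\Omega(n)}\cdot2R/x(N)$.

After a signal against the default, she still gives the default state probability at least $\bar\mu(1/2-2\rho)$. In that state, each other DRep casts the default vote with probability at least $1/2$. By comparison with fair coins, at least half of the others' effort does so with probability at least $1/2$. If she then joins them, they win. Her return from the default vote is therefore at least
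$$\bar\mu\Big(\frac12-2\rho\Big)\Big(\frac12-e^{-\Omega(n)}\Big)\frac R{x(N)} .$$
For large $n$, this exceeds her return from the sincere vote, a contradiction. So everyone casts the default vote, and accuracy is $\bar\mu$. ∎

## B An Additional Result

A DRep with zero effort has no weight and is never paid, but her ballot counts toward the headcount. If such DReps need not vote sincerely, deadlock can be avoided.

**Proposition 2 (Perfect accuracy without deadlock).** Let $\mu\in(0,1)$ and $k=\lfloor2R\rfloor$, and suppose
$$\max\Big\{4,\frac1{1-\bar\mu}\Big\}\le k\le2n+1 .$$
Then CPSR has an equilibrium with $k$ experts, zero effort by all other DReps, and accuracy one. On the path and after every unilateral effort deviation, each DRep with positive effort votes sincerely, and strictly prefers to unless her posterior is $1/2$.

*Proof.* At every profile, let the lowest-indexed half of the zero-effort DReps, rounded down, vote against the default. Let the other zero-effort DReps vote for it. This depends only on weights.

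At profiles not covered by the statement, let all DReps with positive effort cast the default vote. If there are at least two of them, a dissenter's side has at most $n$ members. If there is only one, she receives $R$ from either vote. These continuations are therefore voting equilibria.

A profile covered by the statement has $m\ge3$ experts and at most one other DRep with positive effort. The correct side has at least $m+\lfloor(2n-m)/2\rfloor\ge n+1$ members. A DRep who votes wrongly is on a side with effort below one and faces at least two experts. So a correct vote is always paid and a wrong vote never is. A non-expert's payment from a correct vote is the same in both states. This proves the claim about voting incentives.

A DRep with effort $z>0$ who faces $\ell\in\{k-1,k\}$ other experts has return
$$\frac{R\max\{\bar\mu,\ 1/2+z\}}{z+\ell/2}\ \le\ \frac{2R}{\ell+1}.$$
The inequality holds because $\bar\mu\le\ell/(\ell+1)$ and because $(1/2+z)/(z+\ell/2)$ increases in $z$.

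For an entrant, $\ell=k$ and the bound is below one, so entry is unprofitable. For an expert, $\ell=k-1$ and the bound equals her equilibrium return $2R/k\ge1$. Reducing her effort therefore cannot raise her payoff. ∎
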